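\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ts}{T^{\mathrm{st}}}

\begin{document}

\title{On the Benefit of Server Churn in Oldest-First Peer-to-Peer Queuing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a peer-to-peer (P2P) queuing system the servers come and go at random. For Poisson arrivals, exponential server lifetimes and exponential workloads, Li, Chen, Lee and Li bounded the mean sojourn time, conjecturally, by that of a static system with the same average number of servers: the ratio should lie between $1$ and $1+\mu_c/\mu_s$, where $\mu_c/\mu_s$ is the mean lifetime divided by the mean workload. We determine how much of this comparison extends to general workloads when the oldest jobs are served first, one server per job. The upper bound extends up to a factor that depends only on the load and the average number of servers. The lower bound does not extend with any positive constant: at every stable load, two-point workloads make the P2P system faster than the static one by an arbitrarily large factor. Outside a countable set of critical loads, we also find exactly which moments of the sojourn time are finite. It follows that churn can turn an infinite mean sojourn time into a finite one. With one server on average, this is possible at loads below $1/e$ and impossible at loads above $1/e$.
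\end{abstract}

\section{Introduction}\label{sec:intro}

A familiar lesson of queueing theory is that fluctuation causes delay. If the speed of a single server varies at random around a fixed mean, more work accumulates on average than at constant speed.

P2P systems are a natural test of this lesson, since their servers join and leave. Li, Chen, Lee and Li \cite{source} studied such systems with job load $\rho_c$ and an average of $\rho_s$ servers. They showed that $\rho_c<\rho_s$ ensures stability also for non-exponential workloads. For exponential workloads they conjectured two bounds on the average queue length. By Little's law, these can be written as
\begin{equation}\label{eq:source}
 E[\Ts]<E[T]<\Big(1+\frac{\mu_c}{\mu_s}\Big)E[\Ts].
\end{equation}
Here $T$ is the sojourn time in the P2P system, and $\Ts$ is the sojourn time with $\rho_s$ permanent servers. They read the left inequality as saying that server dynamics always hurt.

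Their stability result covers general workloads, but (\ref{eq:source}) does not. We ask how far (\ref{eq:source}) can be extended. With general workloads it matters which job gets which server, and we use the rule of the classical $M/G/s$ queue: the oldest jobs get one server each. Under this rule we prove three results for the $M/G/(M/M)$ system and for more general server processes. In comparisons with the static system, $\rho_s$ is an integer.
\begin{enumerate}
\item The lower bound fails by an unbounded factor. Whatever the rates, provided $\rho_c<\rho_s$, the infimum of $E[T]/E[\Ts]$ over two-point workload distributions with the given mean is zero.
\item The upper bound holds for all workload distributions after multiplication by a constant. For $M/G/(M/M)$ the constant depends only on $\rho_c$ and $\rho_s$.
\item Let $n_s$ be the number of servers online. Except at the critical loads $\rho_c=E[(n_s-k)^+]$, $k=1,2,\dots$, we give a necessary and sufficient condition for each moment of $T$ to be finite. In particular, $E[T]$ can be finite while $E[\Ts]$ is infinite.
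\end{enumerate}
The reason churn helps is that $k$ long jobs leave an average capacity of $E[(n_s-k)^+]$ to the jobs behind them. By convexity, a constant number of servers makes this capacity as \emph{small} as possible. Our examples are not exponential, so they do not contradict (\ref{eq:source}) itself.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} describes the model. Section~\ref{sec:moments} proves the moment condition. Section~\ref{sec:compare} compares the dynamic and static systems. Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

The P2P queuing model was introduced in \cite{iptps}. After \cite{source}, Zhang, Lee, Ye and Hu \cite{zhang} argued for (\ref{eq:source}) from two limiting regimes and proposed an interpolation between its two sides. They assume exponential workloads and put all servers on one job, which gives a single server of varying speed. Queues of that kind are well studied, see for example \cite{boxma,grosof}. The principle that a fluctuating rate increases the mean workload goes back to Ross \cite{ross} and Rolski \cite{rolski}, who considered fluctuating arrival rates.

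A second line of work concerns a fixed number $s$ of servers. Scheller-Wolf and Sigman \cite{sws} found that the mean delay can be finite although workloads have infinite variance. Scheller-Wolf \cite{sw} showed that several slow servers can give a lighter delay tail than one fast server, which is the closest precedent for our examples. Whitt \cite{whitt} conjectured that long delays are caused by $s-\lfloor\rho_c\rfloor$ long jobs. For non-integer $\rho_c$, Scheller-Wolf and Vesilo \cite{swv} and Foss and Korshunov \cite{fk} obtained the moment conditions, and \cite{fk} gives the order of the tail for regularly varying workloads.

The static case of our Theorem~\ref{thm:moments} is therefore known. To our knowledge, its extension to a random number of servers and the comparisons of Section~\ref{sec:compare} are new. The comparisons need estimates whose constants do not depend on the workload distribution, and we prove these directly. We borrow two ideas. Truncating a new workload at a level set by the other jobs in service comes from the delay recursion of \cite{sws}. Our lower bound follows the several-big-jumps argument of \cite{fk}.

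\section{Queuing Model and Service Rule}\label{sec:model}

We keep the notation of \cite{source} and add a few symbols, listed in Table~\ref{tab:notation}. We write $x\wedge y=\min(x,y)$, and we assume $0<\rho_c<\rho_s$ throughout.

\begin{table}[!htp]
\caption{Notation}\label{tab:notation}\centering
\begin{tabular}{l|l}\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$\lambda_c$, $\lambda_s$ & arrival rates of jobs and of servers\\
$m=1/\mu_c$, $1/\mu_s$ & mean workload, mean server lifetime\\
$\rho_c=\lambda_c/\mu_c$, $\rho_s=\lambda_s/\mu_s$ & job load, average number of servers\\
$n_c(t)$, $n_s(t)$ & numbers of jobs and of servers present at time $t$\\ \hline
$A_n$, $S_n$, $T_n$ & arrival time, workload and sojourn time of job $n$\\
$H(x)=E[(S-x)^+]/m$ & integrated tail of a generic workload $S$\\
$Z_k$ & a random variable with $P(Z_k>x)=H(x)^k$\\
$h(k)=E[(n_s-k)^+]$ & average capacity left by $k$ long jobs\\ \hline
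\end{tabular}
\end{table}

Our assumptions are the following.
\begin{enumerate}
\item Jobs $1,2,\dots$ arrive in a Poisson stream at an empty queue. Their workloads are positive and i.i.d.
\item Servers have unit speed. The process $n_s(t)$, $t\in\mathbb R$, is stationary, right-continuous and independent of the jobs.
\item The server process is either \emph{dynamic} or \emph{static}. In a dynamic process, servers arrive at Poisson times in i.i.d.\ batches of finite mean and have i.i.d.\ lifetimes of finite mean. Single arrivals with exponential lifetimes give the $M/G/(M/M)$ system. In a static process $n_s\equiv s$, and we set $\rho_s=s$ and $1/\mu_s=0$.
\end{enumerate}
These processes are ergodic. They also satisfy $\max_{[0,x]}n_s=o(x)$ almost surely, because $\max_{[0,1]}n_s$ has finite mean.

\begin{definition}[\textbf{Oldest-first service}]
At all times, each of the $\min(n_c,n_s)$ oldest jobs holds one server. An interrupted job later resumes without loss. When $n_s>n_c$, the spare servers may stay idle or may help the jobs present in any way, their speeds adding up.
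\end{definition}

All our results hold for every use of the spare servers. If they always help, the total service rate is $n_s$ whenever a job is present, as in \cite{source}. If moreover workloads are exponential and the help does not depend on them, then $(n_c,n_s)$ in the $M/M/(M/M)$ system is exactly the Markov chain behind (\ref{eq:source}). If spare servers never help, the static system is the usual $M/G/s$ queue.

We let $T$ be any limit point in distribution of $(T_n)$. Proposition~\ref{prop:upper} will show that this sequence is tight. Whenever $T_n$ converges to a stationary sojourn time, $T$ is that sojourn time.

Unless stated otherwise, the positive constants $c,C$ depend only on $\rho_c$, on the parameters $k$ and $p$ below, and on the law of the rescaled process $n_s(\cdot/\mu_s)$, or on $s$ in the static case. For $M/G/(M/M)$ this law is determined by $\rho_s$. The constants do not depend on the workload distribution.

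\section{Moments of the Sojourn Time}\label{sec:moments}

The numbers $h(0)=\rho_s,h(1),h(2),\dots$ decrease to zero and divide the stability region into intervals. Each interval has its own moment condition.

\begin{theorem}[\textbf{Moment condition}]\label{thm:moments}
Under oldest-first service, suppose that $h(k)<\rho_c<h(k-1)$ for an integer $k\ge1$.
\begin{enumerate}
\item For $p>0$, $E[T^p]$ is finite if and only if $E[S^p]$ and $E[Z_k^p]$ are finite. In particular,
\[ E[T]<\infty\iff\int_0^\infty H(x)^k\,dx<\infty. \]
\item If $P(S>x)=\Theta(x^{-\alpha})$ with $\alpha>1$, then $P(T>x)=\Theta\big(x^{-\min\{\alpha,\,k(\alpha-1)\}}\big)$.
\end{enumerate}
\end{theorem}

The condition involves only the marginal distribution of $n_s$. It is the same for fast and slow churn, and with single server arrivals it is the same for all lifetime distributions.

We derive the theorem from an upper and a lower bound. Call $\phi:[0,\infty)\to[0,\infty)$ \emph{$p$-moderate} if it is continuous and nondecreasing, $\phi(0)=0$, and $\phi(\theta x)\le\theta^p\phi(x)$ for $\theta\ge1$. Such a function satisfies $\phi(x+y)\le2^p(\phi(x)+\phi(y))$.

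\begin{proposition}[\textbf{Upper bound}]\label{prop:upper}
If $\rho_c<h(k-1)$ and $\phi$ is $p$-moderate, then
\begin{equation}\label{eq:upper}
 \sup_n E[\phi(T_n)]\le C\big(\phi(1/\mu_s)+E[\phi(S)]+E[\phi(Z_k)]\big).
\end{equation}
\end{proposition}

Taking $k=1$ and $\phi(w)=(w/x)\wedge1$ with $x\to\infty$ gives the tightness of $(T_n)$. By Fatou's lemma, the bound (\ref{eq:upper}) also holds for $E[\phi(T)]$.

\begin{proposition}[\textbf{Lower bound}]\label{prop:lower}
If $h(k)<\rho_c$, then $P(T\ge x)\ge cH(Cx)^k$ for all sufficiently large $x$. If the servers are static, then also $E[T]\ge cE[Z_k]$.
\end{proposition}

The next three subsections prove Proposition~\ref{prop:upper}. The plan is to set aside the $k-1$ longest jobs in service and to bound the rest of the work by two Lindley recursions.

\subsection{A reference system}

Assume $\rho_c<h(k-1)$. Let $N(t)$ be the number of servers online at time $t$ that arrived less than $\ell$ time units ago, capped at $M$. Put
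\[ g(t)=(N(t)-k+1)^+ . \]
By monotone convergence, we can choose constants $M$ and $\mu_s\ell$ such that $E[g]>\rho_c$. Note that $P(N=M)>0$. For static servers take $N=M=s$ and $\ell=0$.

The \emph{reference system} has the same jobs, has $N(t)$ servers, and leaves spare servers idle. Denote its sojourn times by $T_n'$. Then $T_n\le T_n'$ by induction on $n$. Indeed, when job $n$ is served in the reference system, fewer than $N\le n_s$ older jobs remain there, and so also in the original system. Job $n$ is then either finished or in service in the original system. We will prove (\ref{eq:upper}) for $T_n'$, and we work in the reference system until that is done.

Let $B_n$ be the time at which job $n$ first starts service. These times are nondecreasing in $n$. Suppose that $t\ge B_{n-1}$, and that a job $i<n$ is unfinished at time $t$ and has received $w$ units of service. Job $i$ has been in service whenever a younger job was, so jobs $i,\dots,n-1$ have together received at most $Mw$. At most $M$ of them are unfinished, since job $n-1$ has started. Hence
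\begin{equation}\label{eq:pass}
 \sum_{i\le j<n}(S_j\wedge x)\le M(w+x)\qquad\text{for every }x>0.
\end{equation}
In particular, if a job $i<n$ has more than $x$ work remaining at time $B_n$, then
\begin{equation}\label{eq:long}
 S_i>x\quad\text{and}\quad\sum_{i<j<n}(S_j\wedge x)\le MS_i .
\end{equation}

Extend $(S_j)$ to an i.i.d.\ sequence indexed by $\mathbb Z$. Let $Y_n$ be the supremum of those $x$ for which at least $k-1$ integers $i<n$ satisfy (\ref{eq:long}). For $k=1$ this means $Y_n=\infty$. For $k\ge2$, $Y_n$ bounds the $(k-1)$-th largest remaining workload among jobs $1,\dots,n-1$ at time $B_n$. It is a function of $(S_j)_{j<n}$ alone. Define the truncated workload
\[ \hat S_n=S_n\wedge Y_n, \]
and write $\Phi(x)=\int_0^{x^+}\phi(u)\,du$.

\begin{lemma}[\textbf{Truncated workloads}]\label{lem:trunc}
$E[\hat S_n\phi(\hat S_n)]\le Cm\,E[\phi(Z_k)]$.
\end{lemma}

\begin{IEEEproof}
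We first show that
\begin{equation}\label{eq:Y}
 P(Y_n>x)\le CH(x/2)^{k-1}.
\end{equation}
We may assume $k\ge2$ and $H(x/2)<1/2$, so that $E[S\wedge x]=m(1-H(x))\ge m/2$. Condition (\ref{eq:long}) becomes weaker as $x$ decreases. So if $Y_n>x$, there are indices $i_{k-1}<\dots<i_1<i_0=n$ with
\[ S_{i_l}>x,\qquad\sum_{i_l<j<i_{l-1}}(S_j\wedge x)\le MS_{i_l}\qquad(1\le l\le k-1). \]
For fixed indices these $k-1$ events involve disjoint sets of workloads, and are independent. Summing over the gaps between the indices gives
\[ P(Y_n>x)\le\big(E[u(MS);\,S>x]\big)^{k-1},\qquad
 u(y)=\sum_{d\ge0}P\Big(\sum_{j=1}^d(S_j\wedge x)\le y\Big). \]
Wald's identity gives $u(y)\le(y+x)/E[S\wedge x]\le2(y+x)/m$. Also $E[S;S>x]\le2E[(S-x/2)^+]=2mH(x/2)$. Thus $E[u(MS);S>x]\le4(M+1)H(x/2)$, which proves (\ref{eq:Y}).

Next, $x\phi(x)\le2^{p+1}\Phi(x)$, and $S_n$ is independent of $Y_n$. Therefore
\[
 E[\hat S_n\phi(\hat S_n)]\le2^{p+1}\int_0^\infty\phi(x)P(S>x)P(Y_n>x)\,dx
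 \le C\int_0^\infty\phi(x/2)P(S>x/2)H(x/2)^{k-1}dx .
\]
The lemma follows, because $Z_k$ has density $kP(S>x)H(x)^{k-1}/m$.
\end{IEEEproof}

\subsection{A sample path inequality}

Choose $\epsilon\in(0,1)$ with $v:=(1+2\epsilon)\rho_c<E[g]$. Put $\delta=\epsilon/(4M)$, and choose $b$ with $H(b)=\delta$. Define
\begin{align*}
 \xi_j&=S_j\wedge b, & \eta_j&=M\zeta_j-\epsilon\xi_j, & U_n&=\max_{1\le i\le n}\sum_{i\le j<n}\eta_j,\\
 \zeta_j&=(\hat S_j-b)^+, & \eta_j'&=(1+\epsilon)\xi_j-v(A_{j+1}-A_j), & U_n'&=\max_{1\le i\le n}\sum_{i\le j<n}\eta_j' .
\end{align*}
Fix $n$ and let $q=P(N=M)/2$. The shortfalls of the server process around time $A_n$ are
\[
 \Delta_1=\sup_{t\ge0}\int_{A_n-t}^{A_n}(v-g),\qquad
 \Delta_2=\sup_{t\ge0}\int_{A_n}^{A_n+t}(v-g),\qquad
 \Delta_3=\sup_{t\ge0}\int_{A_n}^{A_n+t}(q-\mathbf 1\{N=M\}).
\]

\begin{lemma}[\textbf{Sample path bound}]\label{lem:path}
We have
\begin{align}
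 v(B_n-A_n)&\le2Mb+U_n+U_n'+\Delta_1+\Delta_2,\label{eq:wait}\\
 qT_n'&\le(B_n-A_n)+S_n+\Delta_3.\label{eq:soj}
\end{align}
\end{lemma}

\begin{IEEEproof}
Once job $n$ has started, it stays among the $M$ oldest jobs and is served whenever $N=M$. This gives (\ref{eq:soj}).

Let $a\le n$ be the smallest positive index such that $B_j\ge A_{j+1}$ for all $a\le j<n$. All jobs older than $a$ have started before $A_a$. At every time in $[A_a,B_n)$, one of the jobs $a,\dots,n$ is waiting to start, so all $N$ servers are busy with distinct jobs.

Let $\Psi$ be the sum of the remaining workloads of the started jobs, leaving out the $k-1$ largest. We follow $\Psi$ from $A_a$ until job $n$ starts, treating simultaneous starts in order of index.
\begin{itemize}
\item Initially $\Psi\le MR$. Here $R$ is the $k$-th largest remaining workload at time $A_a$ among jobs older than $a$, and $R=0$ if fewer than $k$ remain.
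\item The start of job $j$ raises $\Psi$ by the smaller of $S_j$ and the previous $(k-1)$-th largest remaining workload, or by $S_j$ if $k=1$. This is at most $\hat S_j$.
\item Between starts, $\Psi$ falls at rate at least $g$. This is because $\Psi$ is the minimum over all ways of leaving out at most $k-1$ jobs, and for each way at least $g$ of the other jobs are in service.
\end{itemize}
Since $\Psi\ge0$ and $\hat S_j\le\xi_j+\zeta_j$, we obtain
\begin{equation}\label{eq:work}
 \int_{A_a}^{B_n}g\le MR+\sum_{a\le j<n}(\xi_j+\zeta_j).
\end{equation}

Suppose $R>0$. Take $k$ jobs older than $a$ with at least $R$ work remaining at time $A_a$. Let $i$ be the youngest of them, and let $w$ be the service it has received by then. The others were served whenever $i$ was, so at time $B_i$ all $k$ had at least $R+w$ remaining. Hence $R+w\le\hat S_i\le b+\zeta_i$. Inequality (\ref{eq:pass}) at time $A_a$ gives $\sum_{i\le j<a}\xi_j\le M(w+b)$. Together these yield
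\[ MR\le2Mb+M\zeta_i-\sum_{i\le j<a}\xi_j . \]
Substituting in (\ref{eq:work}), and using $\epsilon\le1\le M$,
\[ \int_{A_a}^{B_n}g\le2Mb+\sum_{i\le j<n}\eta_j+(1+\epsilon)\sum_{a\le j<n}\xi_j . \]
If $R=0$, the same inequality holds with $i=a$. Its left side is at least $v(B_n-A_n)+v(A_n-A_a)-\Delta_1-\Delta_2$, and (\ref{eq:wait}) follows.
\end{IEEEproof}

\subsection{The drift estimate}

The increments $\eta_j$ are dependent, but a Foster--Lyapunov argument needs only their conditional means.

\begin{lemma}[\textbf{Lindley recursions}]\label{lem:drift}
$E[\phi(U_n)]+E[\phi(U_n')]\le CE[\phi(Z_k)]$ for every $n$.
\end{lemma}

\begin{IEEEproof}
Assume that the right side is finite. Condition on the workloads and interarrival times with indices below $j$. Then $\xi_j$ has mean $(1-\delta)m$, $\zeta_j\le(S_j-b)^+$ has mean at most $\delta m$, and $v(A_{j+1}-A_j)$ is exponential with mean $(1+2\epsilon)m$. So
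\begin{equation}\label{eq:drift}
 E[\eta_j\mid\text{past}]\le-\epsilon m/2,\qquad E\big[|\eta_j|\mid\text{past}\big]\le5m .
\end{equation}
Since $P(Z_k>b)=\delta^k$ and $b\ge E[\xi_j]\ge3m/4$, we have
\begin{equation}\label{eq:b}
 \phi(b)+\phi(m)\le CE[\phi(Z_k)].
\end{equation}
The function $x\phi(x)$ is $(p+1)$-moderate, and $E[\xi_j\phi(\xi_j)]\le m\phi(b)$. With Lemma~\ref{lem:trunc} this gives
\begin{equation}\label{eq:incr}
 E\big[|\eta_j|\phi(|\eta_j|)\big]\le Cm\,E[\phi(Z_k)].
\end{equation}
Both (\ref{eq:drift}) and (\ref{eq:incr}) also hold for $\eta_j'$, whose exponential term contributes at most $Cm\phi(m)$ to (\ref{eq:incr}). The rest of the proof is the same for $U_n$ and $U_n'$.

We have $U_1=0$ and $U_{n+1}=(U_n+\eta_n)^+$. By (\ref{eq:incr}), $E[\Phi(U_n)]$ and $E[\phi(U_n)]$ are finite. Convexity of $\Phi$ gives
\[ \Phi(U_{n+1})-\Phi(U_n)\le\eta_n\phi(U_{n+1}). \]
Take $\theta\in(0,1)$ so small that $|(1\pm\theta)^p-1|\le\epsilon/20$. Considering the cases $|\eta_n|\le\theta U_n$ and $|\eta_n|>\theta U_n$ separately, we find
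\[ |\phi(U_{n+1})-\phi(U_n)|\le\frac{\epsilon}{20}\phi(U_n)+(1+1/\theta)^p\phi(|\eta_n|). \]
By (\ref{eq:drift}) and (\ref{eq:incr}),
\[ E[\Phi(U_{n+1})]-E[\Phi(U_n)]\le-\frac{\epsilon m}{4}E[\phi(U_n)]+Cm\,E[\phi(Z_k)]. \]
Summing over $n$ shows that the Ces\`aro averages of $E[\phi(U_n)]$ are at most $CE[\phi(Z_k)]$. Because $(\eta_j)$ is stationary, $E[\phi(U_n)]$ is nondecreasing in $n$. So every term obeys the same bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:upper}]
It remains to bound $\Delta_1,\Delta_2,\Delta_3$, which vanish for static servers. In the dynamic case, each of their integrands is bounded and stationary with negative mean. Cut time into blocks of length $\ell$, starting from $A_n$. The integrals over the even blocks are independent, and so are those over the odd blocks. By Hoeffding's inequality, the integral over the first $j$ blocks exceeds $x\ell$ with probability at most $2e^{-c(x+j)^2/j}$, for $x\ge0$. An incomplete block contributes at most $C\ell$. Summing over $j$ gives $P(\Delta_i>x\ell)\le Ce^{-cx}$, and so $E[\phi(\Delta_i)]\le C\phi(1/\mu_s)$. Lemmas~\ref{lem:path} and~\ref{lem:drift} and inequality (\ref{eq:b}) now give (\ref{eq:upper}) for $T_n'$, and hence for $T_n$.
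\end{IEEEproof}

\subsection{Blocking by long jobs}

We now return to the original system.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:lower}]
Choose a new $\delta\in(0,1)$ such that $\beta:=(1-\delta)\rho_c-h(k)>0$, and again take $b$ with $H(b)=\delta$. Put $K=\max(4\rho_s/\beta,\,8\rho_c/\beta^2)$.

Shift time so that job $n$ arrives at time $0$. The earlier arrivals are then the first $n-1$ points of a Poisson process running backwards. The events below involve almost surely finitely many of its points. Since we let $n\to\infty$, we may compute their probabilities with the whole process.

Let $\mathcal E_x$ be the event that
\begin{align}
 \int_{-t}^x n_s&\le2\rho_s(t+x)\qquad\text{for all }t\ge Kx,\label{eq:E1}\\
 \sum_{j:\,-Kx\le A_j<0}(S_j\wedge b)&>\int_{-Kx}^x(n_s-k)^++b\max_{[0,x]}n_s .\label{eq:E2}
\end{align}
Call a job \emph{blocking} if it arrives at a time $-t<-Kx$ with workload above $2\rho_s(t+x)$. The number of blocking jobs is independent of $\mathcal E_x$, and is Poisson with mean
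\[ \nu=\frac{\rho_c}{2\rho_s}H\big(2\rho_s(K+1)x\big)\le1 . \]
It is at least $k$ with probability at least $\nu^k/(e\,k!)$.

Suppose that $\mathcal E_x$ occurs and that there are $k$ blocking jobs. By (\ref{eq:E1}) they are still present at time $x$, however much help they get. Until then, the jobs arriving in $[-Kx,0)$ are served at total rate at most $(n_s-k)^+$. If job $n$ were in service at some time in $[0,x]$, fewer than $\max_{[0,x]}n_s$ of those jobs would be unfinished at that time. This contradicts (\ref{eq:E2}), so $T_n\ge x$. Since $[x,\infty)$ is closed, the bound passes to the limit:
\begin{equation}\label{eq:block}
 P(T\ge x)\ge c\,P(\mathcal E_x)\,H(C_0x)^k,\qquad C_0=2\rho_s(K+1).
\end{equation}

As $x\to\infty$, the probability of (\ref{eq:E1}) tends to one by ergodicity. The difference between the two sides of (\ref{eq:E2}), divided by $x$, tends to $\beta K-h(k)>0$. So $P(\mathcal E_x)\to1$, which proves the first claim.

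Now let $n_s\equiv s$ and $x\ge b$. Then (\ref{eq:E1}) always holds, and the right side of (\ref{eq:E2}) is at most $Kh(k)x+2sx$. The mean of the left side exceeds this by $\beta Kx-2sx\ge\beta Kx/2$. Its variance is at most $\rho_cKxb\le\rho_cKx^2$. Chebyshev's inequality gives $P(\mathcal E_x)\ge1/2$. Integrating (\ref{eq:block}) over $x\ge b$, we get
\[ \int_{C_0b}^\infty H(x)^k\,dx\le CE[T]. \]
Next, consider the jobs that arrive at a time $-t<0$ with workload above $st+b$. They are still present at time $b/s$, and their number is Poisson with mean $\rho_c\delta/s$. If there are $s$ of them, job $n$ waits at least $b/s$. Thus $b\le CE[T]$. Since $E[Z_k]\le C_0b+\int_{C_0b}^\infty H(x)^kdx$, the second claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:moments}]
A job is served at rate at most $n_s$, so Markov's inequality gives $P(T\ge x)\ge P(S>2\rho_sx)/2$. With Proposition~\ref{prop:lower}, this proves necessity in part 1 and the lower bound in part 2. Sufficiency is Proposition~\ref{prop:upper} with $\phi(w)=w^p$. For the upper bound in part 2, take $\phi(w)=((w/x)\wedge1)^p$ with $p>k\alpha$. Then $P(T>x)\le E[\phi(T)]$, and the three terms of (\ref{eq:upper}) are $O(x^{-p})$, $O(x^{-\alpha})$ and $O(x^{-k(\alpha-1)})$.
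\end{IEEEproof}

\section{Comparison with the Static System}\label{sec:compare}

In this section $T$ and $h$ refer to a dynamic server process whose mean $\rho_s=s$ is an integer. We write $\Ts$ for the sojourn time of the same job stream with $s$ static servers. Both systems use oldest-first service. Put
\[ k_0=s-\lceil\rho_c\rceil+1 . \]
This is the smallest $k$ with $s-k<\rho_c$, that is, the number of long jobs needed to overload the static system.

\begin{theorem}[\textbf{Failure of the lower bound}]\label{thm:gain}
Fix the dynamic server process, and fix $\lambda_c$ and $\mu_c$ with $\rho_c<s$. For an integer $y\ge2$, let
\[ P(S=ym)=\frac1{y+1},\qquad P(S=m/y)=\frac y{y+1}, \]
so that $E[S]=m$. Then $E[T]/E[\Ts]\to0$ as $y\to\infty$.
\end{theorem}

\begin{theorem}[\textbf{Extension of the upper bound}]\label{thm:loss}
For every $\rho_c<s$ and every workload distribution,
\[ E[T]\le C\Big(1+\frac{\mu_c}{\mu_s}\Big)E[\Ts]. \]
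For the $M/G/(M/M)$ system, $C$ depends only on $\rho_c$ and $s$.
\end{theorem}

\begin{theorem}[\textbf{Finite versus infinite mean}]\label{thm:finite}
Let $\rho_c<s$.
\begin{enumerate}
\item Suppose $\rho_c<h(k_0)$ and $P(S>x)=\Theta(x^{-\alpha})$, where $1+\frac1{k_0+1}<\alpha\le1+\frac1{k_0}$. Then $E[T]<\infty$ and $E[\Ts]=\infty$.
\item Suppose $\rho_c>h(k_0)$ and $\rho_c$ is not an integer. Then, for every workload distribution, $E[T]$ and $E[\Ts]$ are both finite or both infinite.
\item Fix any job stream with $E[S^{1+\gamma}]<\infty$ for some $\gamma>0$. Let servers with exponential lifetimes arrive in batches of size $r$, at batch rate $s\mu_s/r$. Then $E[T]<\infty$ for all sufficiently large $r$.
\end{enumerate}
\end{theorem}

For given rates, the loss caused by churn is therefore bounded over all workload distributions, and the gain is not. Theorem~\ref{thm:gain} holds however slow the churn is and however close $\rho_c$ is to $s$.

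For $M/G/(M/M)$ with $s=1$, the static system is the first-come first-served $M/G/1$ queue. Here $k_0=1$ and $h(1)=1/e$. So churn can make an infinite mean finite when $\rho_c<1/e$, and cannot when $\rho_c>1/e$. For general $s$ we have $h(s-j)>j$ for $j=0,\dots,s-1$, so part 1 applies on an interval of loads just above each such $j$. By part 3, burstier server arrivals extend the effect to every stable load.

All three proofs use the following bound. It comes from Proposition~\ref{prop:lower} and from the fact that no static job is served faster than rate $s$:
\begin{equation}\label{eq:static}
 E[\Ts]\ge c\,\big(m+E[Z_{k_0}]\big).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gain}]
Choose the time unit so that $m=1$. In this proof, constants may depend on all the fixed parameters, but not on $y$. Since $H(y/2)\ge1/3$, inequality (\ref{eq:static}) gives $E[\Ts]\ge cy$. We show that $E[T]=o(y)$.

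Use the reference system with $k=1$. Its cap $M$ does not depend on $y$. Both $S$ and $Z_1$ are at most $y$, so (\ref{eq:upper}) for $T_n'$ gives
\begin{equation}\label{eq:L2}
 E[T_n^2]\le E[(T_n')^2]\le Cy^2 .
\end{equation}
Call a job long if its workload is $y$, and short otherwise. Fix an integer $K\ge1$, put $d=Ky$, and let $n>d$. We exclude three events.
\begin{enumerate}
\item Job $n-d$ is still in the reference system at time $A_n$. This requires $T_{n-d}'\ge d/(2\lambda_c)$ or $A_n-A_{n-d}\le d/(2\lambda_c)$. By (\ref{eq:L2}) and Chebyshev's inequality, its probability is at most $C/K$.
\item More than $K^2$ of the jobs $n-d+1,\dots,n$ are long. By Markov's inequality, this has probability at most $1/K$.
\item Job $n$ is long. This has probability at most $1/y$.
\end{enumerate}
Suppose that none of them occurs. At time $A_n$, at most $M$ of the jobs $1,\dots,n-d$ remain in the reference system, and so also in the original system. Job $n$ thus has at most $J=K^2+M$ long jobs ahead of it. The short jobs present, including job $n$, have total workload at most $(d+M)/y\le K+M$.

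While job $n$ is present and $n_s>J$, the oldest of these short jobs is in service. Hence $T_n\le\tau_K$, where $\tau_K$ is the time after $A_n$ that $n_s$ needs to spend $K+M$ time units above level $J$. The law of $\tau_K$ depends on neither $y$ nor $n$. It is almost surely finite, because a dynamic server process is ergodic and has $P(n_s>J)>0$.

For $\theta>0$, the Cauchy--Schwarz inequality and (\ref{eq:L2}) now give
\[ \frac{E[T_n]}y\le\theta+C\sqrt{P(T_n>\theta y)}
 \le\theta+C\Big(\frac1K+\frac1y+P(\tau_K>\theta y)\Big)^{1/2}. \]
The same bound holds for $E[T]/y$. Let $y\to\infty$, then $K\to\infty$, and then $\theta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:loss}]
We check that $\rho_c<h(k_0-1)$. For $k_0=1$ this is the condition $\rho_c<s$. For $k_0\ge2$, since $P(n_s=0)>0$,
\[ h(k_0-1)=s-k_0+1+E[(k_0-1-n_s)^+]>\lceil\rho_c\rceil . \]
Proposition~\ref{prop:upper} gives $E[T]\le C(1/\mu_s+m+E[Z_{k_0}])$. Since $1/\mu_s=(\mu_c/\mu_s)m$, inequality (\ref{eq:static}) completes the proof.
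\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
In part 1, $H(x)=\Theta(x^{1-\alpha})$, so $E[Z_{k_0+1}]<\infty$ and $E[Z_{k_0}]=\infty$. Apply Proposition~\ref{prop:upper} with $k=k_0+1$, and (\ref{eq:static}).

In part 2, we have $h(k_0)<\rho_c<h(k_0-1)$ and $s-k_0<\rho_c<s-k_0+1$. So Theorem~\ref{thm:moments} applies to both systems with $k=k_0$.

In part 3, the longest lifetime in a batch has mean at most $(1+\ln r)/\mu_s$. The expected number of batches with a server online is therefore at most $s(1+\ln r)/r$, and this bounds $P(n_s>0)$. For fixed $k$ it follows that $h(k-1)\ge s-(k-1)P(n_s>0)\to s$ as $r\to\infty$. Since $H(x)=O(x^{-\gamma})$, any $k>1/\gamma$ has $E[Z_k]<\infty$. Proposition~\ref{prop:upper} applies with this $k$ once $r$ is large.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

In the $M/G/(M/M)$ system, $n_s$ is Poisson with mean $s$. The critical loads follow from $h(0)=s$ and $h(k)=h(k-1)-P(n_s\ge k)$. For Pareto workloads of index $\alpha$, Theorem~\ref{thm:moments} says that the mean sojourn time is finite exactly when $\alpha>1+1/k$. Table~\ref{tab:num} evaluates this condition for both systems.

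\begin{table}[!htp]
\caption{Pareto indices that give a finite mean sojourn time}\label{tab:num}\centering
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$s$ & $\rho_c$ & $k_0$ & $k$ & $(h(k),\,h(k-1))$ & Static & $M/G/(M/M)$\\ \hline
1 & 0.1 & 1 & 3 & $(0.023,\,0.104)$ & $\alpha>2$ & $\alpha>4/3$\\
1 & 0.3 & 1 & 2 & $(0.104,\,0.368)$ & $\alpha>2$ & $\alpha>3/2$\\
1 & 0.5 & 1 & 1 & $(0.368,\,1)$ & $\alpha>2$ & $\alpha>2$\\
2 & 1.1 & 1 & 2 & $(0.541,\,1.135)$ & $\alpha>2$ & $\alpha>3/2$\\
10 & 0.5 & 10 & 13 & $(0.322,\,0.531)$ & $\alpha>11/10$ & $\alpha>14/13$\\
10 & 3.2 & 7 & 8 & $(2.460,\,3.240)$ & $\alpha>8/7$ & $\alpha>9/8$\\
10 & 8.5 & 2 & 2 & $(8.001,\,9.000)$ & $\alpha>3/2$ & $\alpha>3/2$\\ \hline
\end{tabular}
\end{table}

For example, take $\rho_c=1.1$ and $\alpha=1.8$. With two permanent servers, the sojourn time has a tail of order $x^{-0.8}$ and infinite mean. With a Poisson population of two servers on average, the tail has order $x^{-1.6}$ and the mean is finite. In the rows with $k=k_0$ the moment conditions agree, but Theorem~\ref{thm:gain} still gives an unbounded gain in the mean.

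\section{Conclusion}\label{sec:concl}

We examined how far the bounds of \cite{source} extend beyond exponential workloads under oldest-first service. The upper bound extends up to a constant that does not depend on the workload distribution. The lower bound fails by an unbounded factor at every stable load, because periods with many servers let short jobs pass long ones.

Away from the critical loads $E[(n_s-k)^+]$, we also determined which moments of the sojourn time are finite. The condition at those loads is not settled here. Nor do we treat the rule in which an interrupted job must wait for a free server instead of taking one from a younger job.

\end{document}
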